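\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\bf An Elementary Proof that Agnostic Learning\\ of Monomials by Halfspaces is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Feldman, Guruswami, Raghavendra and Wu:
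for each constant $\eps>0$, fitting a halfspace to a $(1/2+\eps)$-fraction of a
collection of Boolean examples is NP-hard, even under the promise that some
monomial fits a $(1-\eps)$-fraction.

Earlier proofs combine a limit theorem, an analysis of the critical index of the
weights, and a smooth or unique form of Label Cover. Ours needs none of the
three. It starts from ordinary Label Cover, and its one further tool is
Erd\H{o}s's form of the Littlewood--Offord lemma. As in work of Ghoshal and
Saket, each label is represented by a block of bits. The new step is to make the
blocks very long and to rank them by an order statistic of their weights. Noise
in a single highly ranked block then hides the combined effect of all the blocks
of low rank.
\end{abstract}

\section{Introduction}

A monomial is easy to learn from examples that it labels without error. In the
\emph{agnostic} model \cite{Hau92,KSS94} the labels may be arbitrary, and the
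learner has to compete with the monomial that fits them best. It is natural to
help the learner by letting it output any halfspace, as Perceptron, Winnow and
Support Vector Machines do. Feldman, Guruswami, Raghavendra and Wu showed that
even with this freedom it is hard to do noticeably better than a constant
function. The purpose of this paper is to give a simple proof of their theorem.

\begin{theorem}[\cite{FGRW12}]\label{thm:main}
Fix $\eps>0$. Given a list of labeled examples in $\bits^n\times\bits$, it is
NP-hard to distinguish between the following cases:
\begin{itemize}\itemsep=0ex
\item some monomial agrees with at least a $(1-\eps)$-fraction of the examples;
\item every halfspace agrees with less than a $(1/2+\eps)$-fraction of the examples.
\end{itemize}
In particular, under the promise of the first case it is NP-hard to find a
halfspace with agreement $1/2+\eps$.
\end{theorem}

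Our reduction is deterministic, and the monomial in the first case is monotone.
The proof also applies when the hypothesis is any Boolean function of a constant
number of halfspaces (Remark~\ref{rem:many}), an extension due to Ghoshal and
Saket \cite{GS21}.

\subsection*{Previous work}

The gap of $1-\eps$ versus $1/2+\eps$ was first obtained for proper learning:
for monomials in \cite{Fel06,FGKP09}, and for halfspaces in \cite{FGKP09,GR09}.
Theorem~\ref{thm:main} contains both results, and we know of two earlier proofs
of it.

The original proof \cite{FGRW12} constructs two distributions with four matching
moments. It splits each weight vector at its critical index, handles the regular
part by an invariance principle and the Berry--Esseen theorem, and truncates
geometrically decreasing tails by a separate argument. It needs Khot's smooth
Label Cover to keep regular vectors regular after projection. The recently
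announced proof of the Unique Games Conjecture \cite{Ope26} would let one use the
shorter, conditional version of that argument. This trades smoothness for a much
deeper hardness theorem, and all the other steps remain.

The second proof, by Ghoshal and Saket \cite{GS21}, is the closest to ours. It
also gives hardness of learning $2$-term DNFs, which we do not address. We take
two devices from it. One is to replace a coordinate by a block of bits that is
zero, a random unit vector, or a uniformly random string. The other is to couple
a positive example with a negative one and then apply anti-concentration. Their
analysis uses the Littlewood--Offord lemma too, but together with smooth Label
Cover, the critical index, truncation and the Berry--Esseen theorem.

Other parts of our reduction also have precedents. The random partitions in the
test are of the kind used by Feige \cite{Fei98} for Set Cover and by Feldman
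\cite{Fel06} for monomials; see also \cite{KS08}. Sampling $k$ neighbors of a
vertex and decoding from two of them is done as in \cite{FGRW12}. For
real-valued examples, the tests in \cite{DOSW11,BGS18} hide a tiny signal under
sparse noise of much greater magnitude. What we add is a decoding rule
(Definition~\ref{def:list}) and a lemma about it (Lemma~\ref{lem:stable}) that
achieve such a separation of scales on the hypercube.

\paragraph{Organization of the paper:}
Section~\ref{sec:overview} explains the idea, and Section~\ref{sec:prelim} states
the two classical results we use. The dictatorship test is built and analyzed in
Section~\ref{sec:test}. Section~\ref{sec:red} composes it with Label Cover to
prove Theorem~\ref{thm:main}.

\paragraph{Notation:}
We write $[n]=\{1,\dots,n\}$, $\Z_k$ for the integers modulo $k$, and
$\mathbf{e}_q$ for the $q$-th unit vector. Let $\pos(s)$ be $1$ if $s\ge0$ and
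$0$ otherwise. A halfspace is a function $h(x)=\pos(\ip{w,x}-\theta)$ on
$\bits^n$, with real $w$ and $\theta$. Since the cube is finite, the negation of
a halfspace is again a halfspace. A monomial is an AND of literals, and a
disjunction is an OR of literals. Examples in a list are counted with
multiplicity.

\section{Proof Overview}\label{sec:overview}

We work with disjunctions and pass to monomials at the very end. The source of
hardness is the following problem.

\begin{definition}
An instance $\cL$ of \textsc{Label Cover} consists of a bipartite graph $(U,V,E)$
in which all vertices of $U$ have the same degree, and a map $\pi_e:[M]\to[N]$
for each edge $e$. A labeling $\Lambda$ gives each $v\in V$ a label in $[M]$ and
each $u\in U$ a label in $[N]$. It satisfies $e=(u,v)$ if
$\pi_e(\Lambda(v))=\Lambda(u)$. The largest fraction of edges satisfied by a
labeling is denoted $\Opt(\cL)$.
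\end{definition}

An example involves $k$ neighbors of a vertex $u\in U$. Each neighbor contributes
a \emph{row} of $M$ \emph{blocks} of bits, one block for each label. For every
$j\in[N]$ we mark some of the blocks whose labels project to $j$. A positive
example marks them in one random row. A negative example marks them in all rows
with probability $1/k$, and otherwise in none. A marked block receives a single
$1$ in a random position. Finally, a few random blocks are overwritten with
uniform noise. A disjunction that reads one block per row, all with the same
projection, usually tells the two kinds of example apart.

Given a halfspace, we score each block by the $r$-th largest magnitude among its
weights, and list the $t$ best blocks of each row. If lists from different rows
have disjoint projections, a positive and a negative example can be coupled to
agree on all listed blocks. Let $\sigma$ be the best score of an unlisted block.
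When the blocks are much longer than $r$, a random position in an unlisted block
almost always has weight at most $\sigma$ in magnitude. The linear form therefore
differs by at most $kM\sigma$ between the two examples. On the other hand, some
block of score at least $\sigma$ is likely to be noisy. It spreads the linear
form over a range of at least about $\sqrt r\,\sigma$, so for $\sqrt r\gg kM$ the
halfspace rarely separates the two examples.

The order in which the parameters are chosen matters. The list size $t$ depends
only on $k$. It determines the soundness required of Label Cover, and hence $M$.
Only then do we choose $r$ and the block length. We can thus afford the crude
bound $kM\sigma$, which holds whatever the projections look like. This is why no
smoothness is needed.

\section{Preliminaries}\label{sec:prelim}

The first result is the standard consequence of the PCP theorem
\cite{AS98,ALMSS98} and parallel repetition \cite{Raz98}; see \cite{Fei98} for
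instances with regular graphs.

\begin{theorem}\label{thm:lc}
For every $\eta>0$ there are constants $M,N$ for which it is NP-hard to
distinguish \textsc{Label Cover} instances with $\Opt(\cL)=1$ from those with
$\Opt(\cL)\le\eta$.
\end{theorem}

We may take $M$ larger than any given constant, because duplicating the labels in
$[M]$ does not change $\Opt(\cL)$. The second result is the Littlewood--Offord
lemma, which we recall with Erd\H{o}s's proof.

\begin{lemma}[\cite{Erd45}]\label{lem:lo}
Let $c\in\R^r$ satisfy $|c_1|,\dots,|c_r|\ge\sigma>0$, and let $z\in\bits^r$ be
uniform. Then for every $\alpha\in\R$,
\[
\Pr\big[\ip{c,z}\in[\alpha,\alpha+\sigma)\big]\le 1/\sqrt r .
\]
\end{lemma}
\begin{proof}
Replacing $z_l$ by $1-z_l$ negates $c_l$ and shifts $\alpha$, so we may assume
that every $c_l\ge\sigma$. Two distinct, coordinatewise comparable points then
have sums at least $\sigma$ apart, so the event is an antichain in $\bits^r$. By
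Sperner's theorem it has at most
$\binom{r}{\lfloor r/2\rfloor}\le 2^r/\sqrt r$ points.
\end{proof}

\section{Construction of the Dictatorship Test}\label{sec:test}

Fix integers $k\ge2$, $M>k^3$ and $N$, and arbitrary maps $\pi_i:[M]\to[N]$ for
$i\in\Z_k$. Set
\[
t=k^3,\qquad m=kM,\qquad r=(2km)^2,\qquad Q=kmr .
\]
A point $x$ consists of $m$ blocks $x_{i,a}\in\bits^Q$, indexed by a row
$i\in\Z_k$ and a label $a\in[M]$. A weight vector $w$ is divided in the same way
into blocks $w_{i,a}\in\R^Q$, and $w_i=(w_{i,a})_{a\in[M]}$ is its $i$-th row.

\subsection{Distributions $\cD_0$ and $\cD_1$}

Make the following random choices, all independently.
\begin{enumerate}\itemsep=0ex
\item Choose a uniformly random function $f:[N]\to\Z_k$.
\item For each block $(i,a)$, choose a uniform position $q_{i,a}\in[Q]$ and a
uniform string $z_{i,a}\in\bits^Q$, and declare the block \emph{noisy} with
probability $1/k^2$.
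\end{enumerate}
Write $\omega$ for the choices made in step 2. For $b\in\bits$, let $\cD_b$ be
the distribution of the point $X(b,f,\omega)$ with blocks
\begin{equation}\label{eq:X}
X(b,f,\omega)_{i,a}=
\begin{cases}
z_{i,a} & \text{if $(i,a)$ is noisy,}\\
\mathbf{e}_{q_{i,a}} & \text{if $(i,a)$ is not noisy and $f(\pi_i(a))=b\cdot i$,}\\
\mathbf{0} & \text{otherwise.}
\end{cases}
\end{equation}

\subsection{The Dictatorship Test}

\begin{center}
\fbox{\parbox{0.85\textwidth}{Choose $b\in\bits$ uniformly, draw $x$ from
$\cD_b$, and output the example $(x,b)$. A Boolean function $h$ \emph{passes} if
$h(x)=b$.}}
\end{center}

Weights are decoded into labels one row at a time, without reference to the maps
$\pi_i$.

\begin{definition}\label{def:list}
The \emph{score} of a block $(i,a)$ is the $r$-th largest of the $Q$ absolute
values of the entries of $w_{i,a}$, counted with multiplicity. The \emph{list}
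$L(w_i)\subseteq[M]$ consists of the $t$ labels whose blocks have the highest
scores in row $i$, with ties broken in favor of smaller labels. A block $(i,a)$
is \emph{listed} if $a\in L(w_i)$.
\end{definition}

\begin{theorem}[completeness]\label{thm:comp}
Let $(a_i)_{i\in\Z_k}$ be labels such that $\pi_i(a_i)$ is the same for all $i$.
Then the disjunction of all the bits in the $k$ blocks $(i,a_i)$ passes with
probability at least $1-2/k$.
\end{theorem}

\begin{theorem}[soundness]\label{thm:sound}
Let $h(x)=\pos(\ip{w,x}-\theta)$. If the sets $\pi_i(L(w_i))$, $i\in\Z_k$, are
pairwise disjoint, then $h$ passes with probability at most
$\frac12+\frac{3}{2k}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Let $j$ be the common value of $\pi_i(a_i)$. With probability at least $1-2/k$,
none of the $k$ blocks is noisy and $f(j)\ne0$. In that case all $k$ blocks are
zero if $b=0$, while the one in row $f(j)$ is a unit vector if $b=1$.
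\end{proof}

\subsection{Proof of Soundness (Theorem~\ref{thm:sound})}

We use two lemmas. The first couples $\cD_0$ with $\cD_1$ so that the listed
blocks agree. The second shows that the halfspace rarely notices the remaining
differences.

\begin{lemma}[Coupling]\label{lem:couple}
Let $L_i\subseteq[M]$, $i\in\Z_k$, be sets whose images $\pi_i(L_i)$ are pairwise
disjoint, and let $x=X(0,f,\omega)$. There is a point $y=y(f,\omega)$ with
distribution $\cD_1$ such that $x$ and $y$ can differ only in the positions
$q_{i,a}$ of blocks $(i,a)$ with $a\notin L_i$.
\end{lemma}
\begin{proof}
By disjointness there is a function $g:[N]\to\Z_k$ that equals $i$ on
$\pi_i(L_i)$ for every $i$. Fix one, and put $y=X(1,f+g,\omega)$. The function
$f+g$ is uniform and independent of $\omega$, so $y$ has distribution $\cD_1$.
Since $x$ and $y$ use the same $\omega$, by \eqref{eq:X} their blocks $(i,a)$ can
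differ only in position $q_{i,a}$. If $a\in L_i$, then $f(\pi_i(a))=0$ holds
exactly when $(f+g)(\pi_i(a))=i$, so the two blocks are equal.
\end{proof}

\begin{lemma}[Unlisted blocks rarely matter]\label{lem:stable}
Let $h$ be the halfspace with weights $w$ and threshold $\theta$, and let
$x=X(0,f,\omega)$. Suppose that $y=y(f,\omega)$ can differ from $x$ only in the
positions $q_{i,a}$ of unlisted blocks $(i,a)$. Then $\Pr[h(x)\ne h(y)]\le3/k$.
\end{lemma}
\begin{proof}
Let $\sigma\ge0$ be the highest score of an unlisted block; such blocks exist
because $M>t$. We claim that
\begin{align}
\Pr\big[\,|\ip{w,x}-\ip{w,y}|>m\sigma\,\big]&\le 1/k,\label{eq:close}\\
\Pr\big[\,\theta-m\sigma\le\ip{w,x}<\theta+m\sigma\,\big]&\le 2/k.\label{eq:spread}
\end{align}
This suffices. If $h(x)\ne h(y)$, then one of $\ip{w,x}$ and $\ip{w,y}$ is less
than $\theta$ and the other is at least $\theta$, so one of these two events
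occurs.

To prove \eqref{eq:close}, note that an unlisted block has fewer than $r$ weights
of magnitude greater than $\sigma$. Its position $q_{i,a}$ hits one of them with
probability at most $r/Q$. Except with probability $mr/Q=1/k$, this happens in no
unlisted block. Then $x$ and $y$ differ in at most $m$ bits, each with a weight
of magnitude at most $\sigma$.

To prove \eqref{eq:spread} we may assume $\sigma>0$, since otherwise the event is
empty. Fix a row that contains an unlisted block of score $\sigma$. The $t$
listed blocks of this row all have score at least $\sigma$, and the probability
that none of them is noisy is $(1-1/k^2)^{t}\le e^{-k}\le1/k$. Condition on the
set of noisy blocks, and suppose that it includes one of these $t$ blocks. Pick
$r$ positions in that block whose weights have magnitude at least $\sigma$, and
condition on all the remaining randomness except the noise bits in those
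positions. Now $\ip{w,x}$ is a constant plus a sum of the form treated in
Lemma~\ref{lem:lo}. The interval in \eqref{eq:spread} is a union of $2m$
half-open intervals of length $\sigma$, so its conditional probability is at most
$2m/\sqrt r=1/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Take $x$ and $y$ from Lemma~\ref{lem:couple} with $L_i=L(w_i)$. By
Lemma~\ref{lem:stable}, the probability that $h$ passes is
\[
\tfrac12+\tfrac12\,\E[h(y)-h(x)]\le\tfrac12+\tfrac12\Pr[h(x)\ne h(y)]
\le\tfrac12+\tfrac3{2k}.\qedhere
\]
\end{proof}

\section{Reduction from Label Cover}\label{sec:red}

\subsection{The Reduction}

Given $\eps>0$, fix an integer $k\ge2$ with $2/k<\eps$. Let $\cL$ be an instance
from Theorem~\ref{thm:lc} with $\eta=k^{-9}$ and $M>k^3$, and let $t,m,r,Q$ be as
in Section~\ref{sec:test}. Our examples have a row of $M$ blocks for every pair
$(i,v)\in\Z_k\times V$, so their dimension is $n=k|V|MQ$. They are drawn from the
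following distribution $\cE$.

\begin{center}
\fbox{\parbox{0.88\textwidth}{
\begin{enumerate}\itemsep=0ex
\item Choose $u\in U$ uniformly. Independently for each $i\in\Z_k$, choose a
uniform edge $e_i=(u,v_i)$ at $u$.
\item Draw $(x,b)$ from the dictatorship test with the maps $\pi_i=\pi_{e_i}$.
\item For each $i$, write row $i$ of $x$ into row $(i,v_i)$. Fill all other rows
with zeros, and output the resulting point with label $b$.
\end{enumerate}}}
\end{center}

The $k$ rows $(i,v_i)$ are distinct even if some of the $v_i$ coincide. Step 1
has at most $|E|^k$ outcomes, all equally likely. Step 2 can be carried out with
a uniform seed from a set of constant size $2k^N(k^2Q2^Q)^m$. Enumerating all
outcomes and seeds therefore gives, in deterministic polynomial time, a list of
examples whose uniform distribution is $\cE$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{theorem}\label{thm:red}
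The distribution $\cE$ has the following properties.
\begin{itemize}\itemsep=0ex
\item \textup{\textsc{Completeness:}} If $\Opt(\cL)=1$, then some disjunction of
variables has agreement at least $1-2/k$ with $\cE$.
\item \textup{\textsc{Soundness:}} If $\Opt(\cL)\le k^{-9}$, then every halfspace
has agreement at most $1/2+2/k$ with $\cE$.
\end{itemize}
\end{theorem}

To deduce Theorem~\ref{thm:main}, replace every example $(x,b)$ by
$(\mathbf 1-x,1-b)$. A function $h$ has the same agreement with the new examples
as $x\mapsto1-h(\mathbf 1-x)$ has with the old ones. This operation exchanges
monotone monomials with disjunctions of variables, and it maps halfspaces to
halfspaces. Since $2/k<\eps$, Theorem~\ref{thm:main} follows from
Theorems~\ref{thm:lc} and~\ref{thm:red}.

\begin{proof}[Proof of Completeness]
Let $\Lambda$ satisfy every edge. Take the disjunction, over all pairs $(i,v)$,
of all the bits in block $\Lambda(v)$ of row $(i,v)$. For each outcome of step 1,
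it restricts to the disjunction of the blocks $(i,\Lambda(v_i))$ of $x$. As
$\pi_{e_i}(\Lambda(v_i))=\Lambda(u)$ for all $i$, Theorem~\ref{thm:comp} applies.
\end{proof}

\subsection{Soundness Analysis}

\begin{proof}[Proof of Soundness]
Let $h$ be a halfspace on $\bits^n$, and let $L_{i,v}$ be the list that
Definition~\ref{def:list} assigns to its weights in row $(i,v)$. For each outcome
of step 1, $h$ restricts to a halfspace in $x$ whose lists are the sets
$L_{i,v_i}$. Say that two indices $i\ne i'$ \emph{collide} if
\[
\pi_{e_i}(L_{i,v_i})\cap\pi_{e_{i'}}(L_{i',v_{i'}})\ne\emptyset .
\]

Fix $i\ne i'$, and let $p$ be the probability that they collide. Build a random
labeling by independent choices, as follows. Each $v\in V$ takes a uniform label
from $L_{i,v}$. Each $u\in U$ picks a uniform edge $e'=(u,v')$ and a uniform
$a'\in L_{i',v'}$, and takes the label $\pi_{e'}(a')$. If $e=(u,v)$ is a uniform
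edge and $e'$ is the edge picked by $u$, then $(e,e')$ is distributed as
$(e_i,e_{i'})$. Whenever the projected lists of this pair meet, the labeling
satisfies $e$ with probability at least $1/t^2$. Hence $p/t^2\le\Opt(\cL)$, which
gives $p\le t^2k^{-9}=k^{-3}$.

It follows that some pair collides with probability at most
$\binom k2k^{-3}\le\frac1{2k}$. For every outcome of step 1 with no collision,
Theorem~\ref{thm:sound} bounds the conditional agreement by
$\frac12+\frac3{2k}$. The agreement of $h$ with $\cE$ is thus at most
$\frac12+\frac2k$.
\end{proof}

\begin{remark}\label{rem:many}
Suppose that $\Opt(\cL)\le k^{-9}$, and let $F$ be any Boolean function of $\ell$
halfspaces. Take $L_{i,v}$ to be the union of their $\ell$ lists in row $(i,v)$.
These sets have size at most $\ell t$, so by the same argument a collision occurs
with probability at most $\ell^2/(2k)$. When there is none,
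Lemma~\ref{lem:couple} gives a single pair $(x,y)$ that meets the hypothesis of
Lemma~\ref{lem:stable} for each of the $\ell$ halfspaces. Hence
$\Pr[F(x)\ne F(y)]\le3\ell/k$, and $F$ has agreement at most $1/2+2\ell^2/k$ with
$\cE$. Choosing $k>2\ell^2/\eps$ recovers the theorem of \cite{GS21} on noisy
monomials.
\end{remark}

\begin{thebibliography}{99}\itemsep=0ex

\bibitem{ALMSS98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{J. ACM}, 45(3):501--555, 1998.

\bibitem{AS98}
S.~Arora and S.~Safra.
Probabilistic checking of proofs: a new characterization of NP.
\emph{J. ACM}, 45(1):70--122, 1998.

\bibitem{BGS18}
A.~Bhattacharyya, S.~Ghoshal, and R.~Saket.
Hardness of learning noisy halfspaces using polynomial thresholds.
In \emph{COLT}, 2018. arXiv:1707.01795.

\bibitem{DOSW11}
I.~Diakonikolas, R.~O'Donnell, R.~Servedio, and Y.~Wu.
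Hardness results for agnostically learning low-degree polynomial threshold functions.
In \emph{SODA}, 2011. arXiv:1010.3484.

\bibitem{Erd45}
P.~Erd\H{o}s.
On a lemma of Littlewood and Offord.
\emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.

\bibitem{Fei98}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{J. ACM}, 45(4):634--652, 1998.

\bibitem{Fel06}
V.~Feldman.
Optimal hardness results for maximizing agreements with monomials.
In \emph{CCC}, 2006. ECCC TR06-032.

\bibitem{FGKP09}
V.~Feldman, P.~Gopalan, S.~Khot, and A.~K. Ponnuswami.
On agnostic learning of parities, monomials, and halfspaces.
\emph{SIAM J. Comput.}, 39(2):606--645, 2009.

\bibitem{FGRW12}
V.~Feldman, V.~Guruswami, P.~Raghavendra, and Y.~Wu.
Agnostic learning of monomials by halfspaces is hard.
\emph{SIAM J. Comput.}, 41(6):1558--1590, 2012. arXiv:1012.0729.

\bibitem{GS21}
S.~Ghoshal and R.~Saket.
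Hardness of learning DNFs using halfspaces.
In \emph{STOC}, 2021. arXiv:1911.06358.

\bibitem{GR09}
V.~Guruswami and P.~Raghavendra.
Hardness of learning halfspaces with noise.
\emph{SIAM J. Comput.}, 39(2):742--765, 2009.

\bibitem{Hau92}
D.~Haussler.
Decision theoretic generalizations of the PAC model for neural net and other
learning applications.
\emph{Inform. and Comput.}, 100(1):78--150, 1992.

\bibitem{KSS94}
M.~Kearns, R.~Schapire, and L.~Sellie.
Toward efficient agnostic learning.
\emph{Machine Learning}, 17:115--141, 1994.

\bibitem{KS08}
S.~Khot and R.~Saket.
Hardness of minimizing and learning DNF expressions.
In \emph{FOCS}, 2008.

\bibitem{Ope26}
OpenAI.
The Unique Games Theorem.
Preprint, September 2026. \texttt{github.com/openai/math}.

\bibitem{Raz98}
R.~Raz.
A parallel repetition theorem.
\emph{SIAM J. Comput.}, 27(3):763--803, 1998.

\end{thebibliography}

\end{document}
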